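\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\id}{\mathrm{I}}
\newcommand{\J}{\mathrm{J}}
\newcommand{\one}{\mathbf{1}}
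\newcommand{\nr}{\mathrm{R}_{+}}
\newcommand{\nq}{\mathrm{Q}_{+}}
\newcommand{\anr}{\widetilde{\mathrm{R}}_{+}}
\newcommand{\anq}{\widetilde{\mathrm{Q}}_{+}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}

\title{A Sharper Duality for the Asymptotic Nonnegative Rank of Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we strengthen the duality theorem of Chee, Le and Ta for the \emph{asymptotic nonnegative rank}. Their theorem says that the asymptotic nonnegative rank and subrank of a nonnegative matrix are the largest and the smallest value of the spectral points at that matrix. They also found two spectral points, the rank and the fractional cover number $F$. We prove that the asymptotic spectrum of nonnegative matrices is path-connected, so every intermediate value is attained. More precisely, the spectral points that depend only on the support fill exactly the interval from the asymptotic subrank to $F$, and those that satisfy certain packing inequalities fill exactly the interval from $F$ to the asymptotic rank. We then construct an explicit spectral point for every probability measure on $[0,1]$, and deduce that the spectrum is infinite-dimensional. Point masses give semidefinite programs, one of which is not bounded by any polynomial in the rank and $F$. Finally, we show that no finite set of spectral points suffices in either half of the duality theorem.
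\end{abstract}

\section{Introduction}

The nonnegative rank $\nr(A)$ of a nonnegative matrix $A$ counts how many nonnegative rank-one matrices are needed to write $A$ as their sum. It measures the size of linear descriptions of polytopes, and its logarithm is a lower bound in communication complexity~\cite{Yan91}. For many independent instances of a problem, the relevant quantity is the growth rate $\anr(A)$ of the nonnegative rank under Kronecker powers. For example, if $A$ is a joint distribution, then $\log\anr(A)$ is its exact R\'enyi common information of order zero~\cite{YT20}.

Chee, Le and Ta~\cite{CLT23} brought Strassen's theory of asymptotic spectra~\cite{Str88} to this setting. They expressed $\anr(A)$ as a maximum, and the asymptotic subrank $\anq(A)$ as a minimum, over a space $\bX$ of matrix parameters. Their theorem does not say which values occur between the two extremes, in which part of $\bX$ the extremes are attained, or how many elements of $\bX$ are needed. We address these three questions.

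\subsection{Notations and Definitions}

The matrices $A,B$ are always real and nonnegative, and a matrix is \emph{positive} if all its entries are positive. We write $\oplus$ for the direct sum, $\otimes$ for the Kronecker product, $\id_n$ for the identity, $\J$ and $\one$ for the all-ones matrix and vector, and $\preceq$ for the positive semidefinite order. We write $A\leqslant_+B$ if $A=XBY^\top$ for nonnegative matrices $X,Y$. Then
\[
\nr(A)=\min\{r: A\leqslant_+\id_r\},\qquad \nq(A)=\max\{q:\id_q\leqslant_+A\},
\]
\[
\anr(A)=\lim_{n\to\infty}\nr(A^{\otimes n})^{1/n},\qquad \anq(A)=\lim_{n\to\infty}\nq(A^{\otimes n})^{1/n}.
\]

A \emph{box} of $A$ is a product $S=\cI\times\cJ$ of a set of rows and a set of columns. The corresponding submatrix is $A[S]$, read as a zero matrix if $S$ is empty. A \emph{monochromatic rectangle} is a box contained in $\supp(A)$. The \emph{fractional cover number} $F(A)$ is the least total weight of a fractional cover of $\supp(A)$ by monochromatic rectangles.

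\paragraph{Asymptotic spectrum}
A function $f$ from nonnegative matrices to $\RR_{\ge0}$ is \emph{monotone} if $A\leqslant_+B$ implies $f(A)\le f(B)$. It is \emph{additive} if $f(A\oplus B)=f(A)+f(B)$, \emph{multiplicative} if $f(A\otimes B)=f(A)f(B)$, and \emph{supermultiplicative} if $f(A\otimes B)\ge f(A)f(B)$. A \emph{spectral point} is a monotone, additive and multiplicative function $\phi$ with $\phi(\id_1)=1$. The \emph{asymptotic spectrum} $\bX$ is the set of spectral points.

Sets of functions carry the pointwise order and the topology of pointwise convergence. Monotone functions are invariant under permutations of rows and columns, which we use without comment.

\subsection{Previous results}

Our starting point is the following theorem.

\begin{theorem}[{\cite[Theorems 3.7 and 3.9, Section 4]{CLT23}}]\label{thm:CLT}
For every nonnegative matrix $A$,
\[
\anr(A)=\max_{\phi\in\bX}\phi(A)\qquad\text{and}\qquad\anq(A)=\min_{\phi\in\bX}\phi(A).
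\]
The subrank $\nq(A)$ is the induced matching number of the bipartite graph with edge set $\supp(A)$; in particular, $\nq$ is additive. The rank and $F$ belong to $\bX$.
\end{theorem}

We are not aware of later work on the structure of $\bX$. More is known for other semirings. Vrana~\cite{Vra21} showed how to interpolate between spectral points of graphs. Recently, Vrana and Zuiddam~\cite{VZ26} proved that the asymptotic spectrum of complex tensors is contractible, so that its values at a tensor form an interval. This answered a question of Strassen. Their method also treats directed graphs and hypergraphs. It requires a decomposition of powers into ``types'' that satisfy a cover property. We do not know whether nonnegative matrices admit such a decomposition, and our argument does not use one.

\subsection{Contribution}

Let $\bX^-$ be the set of spectral points that depend only on the support of a matrix. Let $\bX^+$ be the set of spectral points that satisfy the packing inequalities of Definition~\ref{def:packing}. Our results are the following.

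\begin{enumerate}[leftmargin=*]
\item The spaces $\bX$, $\bX^-$ and $\bX^+$ are path-connected, and for every nonnegative matrix $A$,
\[
\{\phi(A):\phi\in\bX^-\}=[\anq(A),F(A)],\qquad
\{\phi(A):\phi\in\bX^+\}=[F(A),\anr(A)].
\]
This is our main result, Theorem~\ref{thm:main}. It restricts the minimum and the maximum in Theorem~\ref{thm:CLT} to two sets whose only common point is $F$. It also shows that $\anq(A)$ and $\anr(A)$ determine all asymptotic inequalities between direct sums of powers of $A$ (Corollary~\ref{cor:poly}). The key step is that for all $\phi,\psi\in\bX$ and $0<t<1$, some $\chi\in\bX$ satisfies $\phi^t\le\chi\le\phi^t\psi^{1-t}$.

\item We give an explicit embedding $\mu\mapsto\Theta_\mu$ of the space of Borel probability measures on $[0,1]$ into $\bX$ (Theorem~\ref{thm:explicit}). The point mass at $\alpha$ gives a semidefinite program $\vartheta_\alpha$. For every $d\ge2$ there is a positive matrix with $F=1$, rank at most $(3d+1)^2$ and $\vartheta_1\ge2^{d/3-1}$ (Proposition~\ref{prop:separation}).

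\item Neither formula in Theorem~\ref{thm:CLT} remains true for all matrices when $\bX$ is replaced by a finite subset. For the maximum, this is already so for positive matrices of one fixed size (Theorem~\ref{thm:finite}).
\end{enumerate}

The paths in the first result come from compactness arguments and are not explicit. We do not obtain a list of all spectral points, and we leave open whether $\bX$ is contractible.

\paragraph{Organization}
Section~\ref{sec:sandwich} gives a criterion for the existence of a spectral point between two given functions. Section~\ref{sec:duality} applies it to prove the main theorem. The explicit spectral points are constructed in Section~\ref{sec:explicit}, and finite sets of spectral points are treated in Section~\ref{sec:finite}. Two technical lemmas are proved in Appendix~\ref{app}.

\section{Asymptotic spectra and a sandwich theorem}\label{sec:sandwich}

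In this section, we find spectral points inside convex cones of additive functions. Such cones appear in Fritz's proof of Strassen's theorem~\cite{Fri18}. Our sandwich theorem is also related to a result of Alman, Li and Pratt~\cite[Section 3]{ALP26}, who represent regularizations of additive supermultiplicative functions as minima of spectral points. We need a version that respects many upper bounds at once and stays inside a prescribed cone.

Let $\cL$ be the convex cone of monotone additive functions. Every $f\in\cL$ vanishes on zero matrices and satisfies
\begin{equation}\label{eq:bounds}
f(\id_1)\le f(A)\le\nr(A)f(\id_1)\qquad(A\ne0).
\end{equation}
By Tychonoff's theorem, every closed convex cone $\cC\subseteq\cL$ other than $\{0\}$ therefore has a nonempty compact convex \emph{base} $\{f\in\cC:f(\id_1)=1\}$. Also, $\bX$ is compact.

For a matrix $B$, define $(T_Bf)(A)=f(A\otimes B)$. The maps $T_B$ are continuous and linear, send $\cL$ to itself, and commute on $\cL$. We call a closed convex cone $\cC\subseteq\cL$ \emph{stable} if $T_B\cC\subseteq\cC$ for all $B$. The next lemma is the classical argument for a common positive eigenvector of commuting operators, as in~\cite{KR48}.

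\begin{lemma}\label{lem:eigen}
Every stable cone other than $\{0\}$ contains a spectral point.
\end{lemma}

\begin{proof}
A chain of nonzero stable cones has nonzero intersection, because their bases are compact. By Zorn's lemma, we may assume that the given cone $\cC$ is a minimal nonzero stable cone.

Let $B\neq0$. By \eqref{eq:bounds}, the map $f\mapsto T_Bf/f(B)$ is a continuous self-map of the base of $\cC$. It has a fixed point by the Schauder--Tychonoff theorem. Hence, for some number $\lambda_B$, the cone $\{f\in\cC:T_Bf=\lambda_Bf\}$ is nonzero. This cone is stable because the maps commute, so it equals $\cC$. Thus every $f$ in the base satisfies $f(A\otimes B)=\lambda_Bf(A)$ for all $A$ and all $B\ne0$. Taking $A=\id_1$ gives $\lambda_B=f(B)$.
\end{proof}

\begin{theorem}\label{thm:sandwich}
Let $\cC$ be a stable cone, and let $\ell\in\cC$ be supermultiplicative with $\ell(\id_1)=1$. Let $\cM$ be a nonempty set of nonzero matrices that is closed under $\otimes$. Let $u:\cM\to\RR_{>0}$ be multiplicative, with $\ell\le u$ on $\cM$. Then there is $\chi\in\bX\cap\cC$ such that $\chi\ge\ell$ on all matrices and $\chi\le u$ on $\cM$.
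\end{theorem}

\begin{proof}
Fix $B_1,\dots,B_m\in\cM$ and numbers $c_i>u(B_i)$. By compactness of $\bX\cap\cC$, it suffices to find $\chi\in\bX\cap\cC$ with $\chi\ge\ell$ and $\chi(B_i)\le c_i$ for all $i$.

Let $\cC'$ consist of all $g\in\cC$ such that, for all $A$, $B$ and $i$,
\begin{equation}\label{eq:cone}
g(A\otimes B)\ge\ell(B)g(A)\qquad\text{and}\qquad g(A\otimes B_i)\le c_ig(A).
\end{equation}
This is a stable cone. Consider the function
\[
f(A)=\sum_{n_1,\dots,n_m\ge0}\frac{\ell(A\otimes B_1^{\otimes n_1}\otimes\dots\otimes B_m^{\otimes n_m})}{c_1^{n_1}\cdots c_m^{n_m}}.
\]
The numerator is at most $\nr(A)\prod_iu(B_i)^{n_i}$, so the series converges. Since $\cC$ is stable, $f\in\cC$. The first inequality in \eqref{eq:cone} holds for $f$ by supermultiplicativity of $\ell$, and the second by shifting the index $n_i$. Moreover, $f(\id_1)\ge1$. Hence $\cC'\ne\{0\}$, and Lemma~\ref{lem:eigen} gives a spectral point $\chi\in\cC'$. Now take $g=\chi$ and $A=\id_1$ in \eqref{eq:cone}.
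\end{proof}

\section{Connectedness of the asymptotic spectrum and duality}\label{sec:duality}

\subsection{Packings of nonnegative matrices}

To apply Theorem~\ref{thm:sandwich}, we need functions that are exactly additive. We obtain them from weighted families of submatrices.

\begin{definition}\label{def:packing}
A \emph{packing} of $A$ is a finite list $(\omega_k,S_k)_k$ of weights $\omega_k\ge0$ and boxes $S_k=\cI_k\times\cJ_k$ such that
\[
\sum_{k:\,S_k\cap R\neq\emptyset}\omega_k\le1\qquad\text{for every monochromatic rectangle $R$ of $A$.}
\]
It is \emph{induced} if all weights are $1$ and $A[\cI_k\times\cJ_l]=0$ for $k\neq l$. The \emph{packing inequality} for a function $f$ is
\begin{equation}\label{eq:packing}
\sum_k\omega_kf(A[S_k])\le f(A).
\end{equation}
\end{definition}

The \emph{trivial} packing consists of the whole matrix with weight $1$, and it is induced. For an induced packing we have $\bigoplus_kA[S_k]\leqslant_+A$. Hence every $f\in\cL$ satisfies \eqref{eq:packing} for induced packings.

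The nonnegative rank satisfies \eqref{eq:packing} for all packings. Indeed, write $A$ as a sum of $\nr(A)$ nonnegative rank-one matrices. Their supports are monochromatic rectangles, and at least $\nr(A[S_k])$ of them meet $S_k$. Double counting gives the inequality.

Part (c) of the next lemma adapts the usual proof that $F$ is multiplicative; see~\cite{KKN95}.

\begin{lemma}\label{lem:packings}
Packings have the following properties.
\begin{enumerate}[label=(\alph*)]
\item If $A'\leqslant_+A$ and $(\omega_k,S'_k)_k$ is a packing of $A'$, then $A$ has a packing $(\omega_k,S_k)_k$ with $A'[S'_k]\leqslant_+A[S_k]$ for all $k$.
\item A packing of $A$ and a packing of $B$ together form a packing of $A\oplus B$. Conversely, intersecting the boxes of a packing of $A\oplus B$ with the two diagonal blocks gives packings of $A$ and of $B$.
\item If $(\omega_k,S_k)_k$ and $(\omega'_l,S'_l)_l$ are packings of $A$ and $B$, then $(\omega_k\omega'_l,S_k\times S'_l)_{k,l}$ is a packing of $A\otimes B$, with submatrices $A[S_k]\otimes B[S'_l]$.
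\item If $(\omega_k,S_k)_k$ is a packing of $A$, and $(\omega_{kl},S_{kl})_l$ is a packing of $A[S_k]$ for each $k$, then $(\omega_k\omega_{kl},S_{kl})_{k,l}$ is a packing of $A$.
\end{enumerate}
The constructions in (a), (b) and (c) take induced packings to induced packings.
\end{lemma}

\begin{proof}
(a) Let $A'=XAY^\top$. Say that a position $(a,b)$ of $A'$ and a position $(i,j)$ of $A$ are \emph{linked} if $X_{ai}Y_{bj}>0$. The positions linked to some position of a given box form a box. By nonnegativity, a position linked to a position in $\supp(A)$ lies in $\supp(A')$.

Let $S_k=\cI_k\times\cJ_k$, where $\cI_k$ consists of the $i$ with $X_{ai}>0$ for some $a\in\cI'_k$, and $\cJ_k$ is defined in the same way from $Y$ and $\cJ'_k$. Restricting $X$ and $Y$ shows that $A'[S'_k]\leqslant_+A[S_k]$. If $R$ is a monochromatic rectangle of $A$, then the box $R'$ linked to it is a monochromatic rectangle of $A'$. If $R$ meets $S_k$, then $R'$ meets $S'_k$. So $(\omega_k,S_k)_k$ is a packing. Finally, a nonzero entry of $A[\cI_k\times\cJ_l]$ is linked to a nonzero entry of $A'[\cI'_k\times\cJ'_l]$, so being induced is preserved.

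(b) A monochromatic rectangle of $A\oplus B$ is a monochromatic rectangle of one of the two diagonal blocks. The off-diagonal blocks are zero, so being induced is preserved.

(c) Let $R$ be a monochromatic rectangle of $A\otimes B$. Its projection $R_A$ to the positions of $A$ is a monochromatic rectangle of $A$. The positions of $R$ that project into $S_k$ form a box. Its projection $R_k$ to the positions of $B$ is a monochromatic rectangle of $B$, which is empty unless $R_A$ meets $S_k$. Moreover, $R$ meets $S_k\times S'_l$ exactly when $R_k$ meets $S'_l$. The total weight of the boxes meeting $R$ is thus
\[
\sum_{k:\,S_k\cap R_A\ne\emptyset}\omega_k\sum_{l:\,S'_l\cap R_k\neq\emptyset}\omega'_l\le1.
\]
For induced packings, a submatrix formed from the rows of one product box and the columns of another has a zero Kronecker factor.

(d) If $R$ is a monochromatic rectangle of $A$, then $R\cap S_k$ is a monochromatic rectangle of $A[S_k]$. Sum first over $l$ and then over $k$.
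\end{proof}

Let $\cL^-$ consist of the functions in $\cL$ that take equal values on matrices of the same size and support. Let $\cL^+$ consist of the functions in $\cL$ that satisfy \eqref{eq:packing} for all packings of all matrices. Both are stable cones. For $\cL^+$, this follows from Lemma~\ref{lem:packings}(c) with the trivial packing of $B$. By definition, $\bX^\pm=\bX\cap\cL^\pm$.

\begin{lemma}\label{lem:F}
The fractional cover number is the greatest element of $\bX^-$ and the least element of $\bX^+$. In particular, $\bX^-\cap\bX^+=\{F\}$.
\end{lemma}

\begin{proof}
Clearly $F\in\bX^-$. Let $\phi\in\bX^-$ and $A\ne0$. By the greedy covering bound~\cite{Lov75}, the support of $A^{\otimes n}$ is a union of at most $F(A)^n(1+n\ln|\supp(A)|)$ monochromatic rectangles. The sum of their indicator matrices has the same support as $A^{\otimes n}$. So \eqref{eq:bounds} gives $\phi(A)^n\le F(A)^n(1+n\ln|\supp(A)|)$ for all $n$, and hence $\phi\le F$.

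By linear programming duality, $F(A)$ is the largest total weight of a packing of $A$ whose boxes are single positions in $\supp(A)$. Hence every $\phi\in\bX^+$ satisfies $\phi\ge F$. The same description and Lemma~\ref{lem:packings}(d) show that $F\in\bX^+$.
\end{proof}

\subsection{The values between the asymptotic subrank and the asymptotic rank}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
The spaces $\bX$, $\bX^-$ and $\bX^+$ are path-connected. For every nonnegative matrix $A$,
\begin{align*}
\{\phi(A):\phi\in\bX^-\}&=[\anq(A),F(A)],\\
\{\phi(A):\phi\in\bX^+\}&=[F(A),\anr(A)],\\
\{\phi(A):\phi\in\bX\}&=[\anq(A),\anr(A)].
\end{align*}
\end{theorem}

We prepare the proof with three propositions. For $\phi\in\bX$ and $0<t<1$, the power $\phi^t$ is monotone and multiplicative, but only subadditive. The first proposition replaces it by an additive function. For $0<t\le1$, define
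\[
\ell^+_{\phi,t}(A)=\sup\Big\{\sum_k\omega_k\,\phi(A[S_k])^t:\ (\omega_k,S_k)_k\text{ is a packing of }A\Big\},
\]
and let $\ell_{\phi,t}(A)$ be the same supremum over induced packings.

\begin{proposition}\label{prop:lower}
Let $\phi\in\bX$ and $0<t\le1$. The functions $\ell_{\phi,t}$ and $\ell^+_{\phi,t}$ belong to $\cL$, are supermultiplicative, and satisfy
\[
\phi^t\le\ell_{\phi,t}\le\ell^+_{\phi,t}\le\nr.
\]
In particular, both equal $1$ at $\id_1$. Moreover, $\ell^+_{\phi,t}\in\cL^+$, and $\ell_{\phi,t}\in\cL^-$ if $\phi\in\bX^-$.
\end{proposition}

\begin{proof}
The trivial packing gives the first inequality, and the second is clear. The third holds because $\phi^t\le\nr$ and $\nr$ satisfies all packing inequalities.

Monotonicity follows from Lemma~\ref{lem:packings}(a), and supermultiplicativity from Lemma~\ref{lem:packings}(c). The first half of Lemma~\ref{lem:packings}(b) gives superadditivity. Up to zero rows and columns, a submatrix of $A\oplus B$ has the form $A[S]\oplus B[S']$, and
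\[
\phi(A[S]\oplus B[S'])^t\le\phi(A[S])^t+\phi(B[S'])^t.
\]
So the second half of Lemma~\ref{lem:packings}(b) gives subadditivity. Lemma~\ref{lem:packings}(d) shows that $\ell^+_{\phi,t}\in\cL^+$. The last claim holds because the induced packings of a matrix depend only on its support.
\end{proof}

\begin{proposition}\label{prop:envelope}
For every $\phi\in\bX$ there are $\phi^-\in\bX^-$ and $\phi^+\in\bX^+$ with $\phi^-\le\phi\le\phi^+$. Moreover, $\phi^+$ can be chosen to agree with $\phi$ on all positive matrices.
\end{proposition}

\begin{proof}
For $\phi^-$, apply Theorem~\ref{thm:sandwich} with $\cC=\cL^-$, $\ell=\nq$, $u=\phi$, and $\cM$ the set of all nonzero matrices.

If $A$ is positive, then the set of all its positions is a monochromatic rectangle. So the nonempty boxes of any packing have total weight at most $1$, and $\ell^+_{\phi,1}(A)\le\phi(A)$. For $\phi^+$, we can therefore apply Theorem~\ref{thm:sandwich} with $\cC=\cL^+$, $\ell=\ell^+_{\phi,1}\ge\phi$, $u=\phi$, and $\cM$ the set of positive matrices.
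\end{proof}

\begin{proposition}\label{prop:interpolation}
Let $\bY$ be one of $\bX,\bX^-,\bX^+$. For all $\phi,\psi\in\bY$ and $0<t<1$, there is $\chi\in\bY$ with
\[
\phi^t\le\chi\le\phi^t\psi^{1-t}.
\]
\end{proposition}

\begin{proof}
Let $\cC$ be the corresponding cone $\cL$, $\cL^-$ or $\cL^+$. Put $\ell=\ell_{\phi,t}$ in the first two cases and $\ell=\ell^+_{\phi,t}$ in the third. Then $\ell\in\cC$ and $\ell\ge\phi^t$ by Proposition~\ref{prop:lower}.

Consider a packing of $A$ that occurs in the definition of $\ell$, and let $A_k$ be its nonzero submatrices. Both $\phi$ and $\psi$ satisfy \eqref{eq:packing} for this packing. Since $\psi(A_k)\ge1$, H\"older's inequality gives
\begin{align*}
\sum_k\omega_k\phi(A_k)^t&\le\sum_k\omega_k\phi(A_k)^t\psi(A_k)^{1-t}\\
&\le\Big(\sum_k\omega_k\phi(A_k)\Big)^t\Big(\sum_k\omega_k\psi(A_k)\Big)^{1-t}\le\phi(A)^t\psi(A)^{1-t}.
\end{align*}
Thus $\ell$ is bounded by the multiplicative function $u=\phi^t\psi^{1-t}$. Apply Theorem~\ref{thm:sandwich} with $\cM$ the set of all nonzero matrices.
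\end{proof}

For $t$ close to $1$, the point $\chi$ is close to $\phi$, and its upper bound has moved slightly towards $\psi$. We obtain a path by taking many such steps.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\bY$ be one of the three spaces. Since $\bY$ is compact, every chain in it has a lower bound in $\bY$. So $\bY$ has a minimal element $\psi$. We join an arbitrary $\phi\in\bY$ to $\psi$. All inequalities below are on nonzero matrices.

Fix $N\ge2$ and put $\chi_N=\phi$. For $k=N,N-1,\dots,2$, use Proposition~\ref{prop:interpolation} to choose $\chi_{k-1}\in\bY$ with
\[
\chi_k^{1-1/k}\le\chi_{k-1}\le\chi_k^{1-1/k}\psi^{1/k}.
\]
Downward induction gives $\chi_k\le\phi^{k/N}\psi^{1-k/N}$. By \eqref{eq:bounds}, we also have
\[
|\ln\chi_{k-1}(A)-\ln\chi_k(A)|\le\tfrac1k\ln\nr(A).
\]
Define $\gamma^N_s=\chi_{\lceil sN\rceil}$ for $0<s\le1$. Let $\gamma$ be a cluster point of the sequence $(\gamma^N)_N$ in the compact space $\bY^{(0,1]}$. Then $\gamma_1=\phi$. Summing the last inequality over $k$ and passing to the limit, we get for $0<s\le s'\le1$ that
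\[
\gamma_s\le\phi^s\psi^{1-s}\qquad\text{and}\qquad
|\ln\gamma_s(A)-\ln\gamma_{s'}(A)|\le\ln(s'/s)\,\ln\nr(A).
\]
The second bound shows that $\gamma$ is continuous on $(0,1]$. By the first, every cluster point of $\gamma_s$ as $s\to0$ is at most $\psi$, and so equals $\psi$ by minimality. As $\bY$ is compact, $\gamma_s\to\psi$. Hence $\bY$ is path-connected.

It follows that $\{\phi(A):\phi\in\bY\}$ is a compact interval. For $\bX$, its endpoints are given by Theorem~\ref{thm:CLT}. By Proposition~\ref{prop:envelope}, the minimum over $\bX$ is attained in $\bX^-$ and the maximum in $\bX^+$. The two remaining endpoints equal $F(A)$ by Lemma~\ref{lem:F}.
\end{proof}

Write $A\lesssim B$ if $A^{\otimes n}\leqslant_+\id_{r_n}\otimes B^{\otimes n}$ for some positive integers $r_n$ with $r_n^{1/n}\to1$. Strassen's spectral theorem~\cite{Str88,Zui18} applies to $\leqslant_+$ by~\cite[Lemma 3.6]{CLT23}. It says that $A\lesssim B$ if and only if $\phi(A)\le\phi(B)$ for all $\phi\in\bX$. For $p\in\NN[x]$, let $p(A)$ be evaluated with $\oplus$ and $\otimes$, so that $\phi(p(A))=p(\phi(A))$. We obtain the counterpart of~\cite[Corollary 1.2]{VZ26}.

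\begin{corollary}\label{cor:poly}
Let $A$ be a nonnegative matrix and $p,q\in\NN[x]$. Then $p(A)\lesssim q(A)$ if and only if $p(x)\le q(x)$ for all $x\in[\anq(A),\anr(A)]$.
\end{corollary}

\section{New elements in the asymptotic spectrum of nonnegative matrices}\label{sec:explicit}

We now turn to explicit spectral points. Our construction combines three earlier ideas. Fawzi and Parrilo~\cite{FP14} gave an additive and monotone semidefinite lower bound on $\nr$, which strengthens the Lov\'asz number~\cite{Lov79} of the complement of the rectangle graph. Our $\vartheta_0$ is this Lov\'asz number, and $\vartheta_1$ is a relaxation of their program. Dalai~\cite{Dal13,Dal15} extended the Lov\'asz number, and Marton's probabilistic version of it~\cite{Mar93}, to edge-weighted graphs. We use his extension, with the cross-ratios of the matrix as weights. Finally, Vrana~\cite{Vra21} obtained new spectral points of graphs by averaging probabilistic versions of known ones, and we average in the same way.

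\subsection{A family indexed by probability measures}

Let $A\neq0$ and $\Omega=\supp(A)$. Define a symmetric $\Omega\times\Omega$ matrix with unit diagonal by
\[
K_A\big((i,j),(k,l)\big)=\frac{A_{il}A_{kj}}{A_{ij}A_{kl}}.
\]
For $\alpha\in[0,1]$, let $K_A^\alpha$ be its entrywise power, with the convention $0^0=0$. Absolute values of matrices and the relation $\le$ between them are also entrywise. Put
\[
\cG_\alpha(A)=\{G\succeq0:|G|\le K_A^\alpha\},\qquad
\cY_\alpha(A)=\{y\in\RR_{\ge0}^\Omega: yy^\top\preceq G\text{ for some }G\in\cG_\alpha(A)\}.
\]
The set $\cY_\alpha(A)$ is compact, and it is convex by Schur complements. It contains $|\Omega|^{-1/2}\one$, by taking for $G$ the identity. It is closed under decreasing coordinates within $\RR^\Omega_{\ge0}$, because $DGD\in\cG_\alpha(A)$ whenever $G\in\cG_\alpha(A)$ and $D$ is diagonal with entries in $[-1,1]$.

For a probability distribution $\nu$ on $\Omega$ and a Borel probability measure $\mu$ on $[0,1]$, define
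\[
h_\alpha(A,\nu)=\min_{y\in\cY_\alpha(A)}\Big(-2\sum_{s:\,\nu_s>0}\nu_s\ln y_s\Big),\qquad
\Theta_\mu(A)=\sup_\nu\,\exp\int_0^1h_\alpha(A,\nu)\,d\mu(\alpha).
\]
We set $\Theta_\mu(0)=0$, and write $\vartheta_\alpha$ for $\Theta_\mu$ when $\mu$ is the point mass at $\alpha$.

\begin{theorem}\label{thm:explicit}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For every Borel probability measure $\mu$ on $[0,1]$, the function $\Theta_\mu$ is a spectral point.
\item With the weak topology on measures, $\mu\mapsto\Theta_\mu$ is a homeomorphism onto its image. Distinct measures give points that differ on a positive $2\times2$ matrix.
\item For $A\ne0$ and $\alpha\in[0,1]$,
\begin{equation}\label{eq:sdp}
\vartheta_\alpha(A)=\min\{\tau:\ Z\succeq\J,\ |Z|\le\tau K_A^\alpha\}.
\end{equation}
\end{enumerate}
\end{theorem}

In particular, $\bX$ contains simplices of every dimension. By Proposition~\ref{prop:envelope}, it also follows that $\bX^+$ is uncountable.

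To prove the theorem, we first study $h_\alpha$. For $w\in\RR_{\ge0}^\Omega$, let $m_\alpha(A,w)=\max\{(w^\top y)^2:y\in\cY_\alpha(A)\}$. The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:support}
For nonzero $A,B$ and nonnegative vectors $w,w'$ on their supports,
\begin{align*}
m_\alpha(A\oplus B,(w,w'))&=m_\alpha(A,w)+m_\alpha(B,w'),\\
m_\alpha(A\otimes B,w\otimes w')&\le m_\alpha(A,w)\,m_\alpha(B,w').
\end{align*}
\end{lemma}

Let $y\in\cY_\alpha(A)$ be positive on the support of $\nu$, as every minimizer is. Write $\nu/y$ for the vector with entries $\nu_s/y_s$ on that support and $0$ elsewhere. It is the gradient at $y$ of the concave function $z\mapsto\sum_s\nu_s\ln z_s$, and $(\nu/y)^\top y=1$. Therefore
\begin{equation}\label{eq:optimal}
y\text{ attains }h_\alpha(A,\nu)\quad\Longleftrightarrow\quad m_\alpha(A,\nu/y)\le1.
\end{equation}

\begin{proposition}\label{prop:h}
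Let $A,A',B$ be nonzero nonnegative matrices and $\alpha,\beta\in[0,1]$.
\begin{enumerate}[label=(\roman*)]
\item If $A'\leqslant_+A$, there is a stochastic matrix $\Pi$, independent of $\alpha$ and $\nu$, with $h_\alpha(A',\nu)\le h_\alpha(A,\Pi^\top\nu)$.
\item If $\nu$ has marginals $\nu_1,\nu_2$, then $h_\alpha(A\otimes B,\nu)\le h_\alpha(A,\nu_1)+h_\alpha(B,\nu_2)$. Equality holds if $\nu=\nu_1\otimes\nu_2$.
\item Let $p\in[0,1]$, $\bar p=1-p$ and $H(p)=-p\ln p-\bar p\ln\bar p$. Then
\[
h_\alpha\big(A\oplus B,(p\nu_1,\bar p\nu_2)\big)=H(p)+p\,h_\alpha(A,\nu_1)+\bar p\,h_\alpha(B,\nu_2).
\]
\item There is a constant $L_A$ with $|h_\alpha(A,\nu)-h_\beta(A,\nu)|\le L_A|\alpha-\beta|$ for all $\alpha,\beta,\nu$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $A'=XAY^\top$. For $(a,b)\in\supp(A')$ and $(i,j)\in\supp(A)$, put $\Pi_{(a,b),(i,j)}=X_{ai}A_{ij}Y_{bj}/A'_{ab}$. Each row of $\Pi$ sums to $1$. Extending the range of summation from the support to all indices gives
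\[
(\Pi K_A\Pi^\top)_{(a,b),(c,d)}
\le\frac{\sum_{i,j,k,l}X_{ai}Y_{bj}X_{ck}Y_{dl}\,A_{il}A_{kj}}{A'_{ab}A'_{cd}}
=\frac{A'_{ad}A'_{cb}}{A'_{ab}A'_{cd}}.
\]
Thus $\Pi K_A\Pi^\top\le K_{A'}$. The function $z\mapsto z^\alpha$ is concave and nondecreasing on $[0,\infty)$, also for $\alpha=0$. So Jensen's inequality gives $\Pi K_A^\alpha\Pi^\top\le K_{A'}^\alpha$. Hence $G\in\cG_\alpha(A)$ implies $\Pi G\Pi^\top\in\cG_\alpha(A')$, and $y\in\cY_\alpha(A)$ implies $\Pi y\in\cY_\alpha(A')$. The claim follows from concavity of the logarithm.

For (ii) and (iii), let $y$ and $y'$ attain $h_\alpha(A,\nu_1)$ and $h_\alpha(B,\nu_2)$. Put $w=\nu_1/y$ and $w'=\nu_2/y'$. By \eqref{eq:optimal}, $m_\alpha(A,w)\le1$ and $m_\alpha(B,w')\le1$.

(ii) Since $K_{A\otimes B}=K_A\otimes K_B$, we have $y\otimes y'\in\cY_\alpha(A\otimes B)$. This gives the inequality. If $\nu=\nu_1\otimes\nu_2$, then $\nu/(y\otimes y')=w\otimes w'$. So $y\otimes y'$ is optimal by Lemma~\ref{lem:support} and \eqref{eq:optimal}.

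(iii) We have $K_{A\oplus B}=K_A\oplus K_B$. The vector $z=(\sqrt p\,y,\sqrt{\bar p}\,y')$ satisfies $zz^\top\preceq yy^\top\oplus y'y'^\top$ by the Cauchy--Schwarz inequality, so $z\in\cY_\alpha(A\oplus B)$. Moreover, $(p\nu_1,\bar p\nu_2)/z=(\sqrt p\,w,\sqrt{\bar p}\,w')$. By Lemma~\ref{lem:support} and \eqref{eq:optimal}, $z$ is optimal. Its objective value is the stated one.

(iv) Let $L_A$ be the largest absolute value of the logarithm of a nonzero entry of $K_A$. Then $K_A^\alpha\le e^{L_A|\alpha-\beta|}K_A^\beta$, so $e^{-L_A|\alpha-\beta|/2}\,\cY_\alpha(A)\subseteq\cY_\beta(A)$. The same holds with $\alpha$ and $\beta$ exchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
(a) The integral exists by Proposition~\ref{prop:h}(iv), and clearly $\Theta_\mu(\id_1)=1$. Integrate parts (i), (ii) and (iii) against $\mu$ and take suprema over the distributions. Part (i) gives monotonicity and part (ii) gives multiplicativity. Part (iii) gives additivity, since $\max_p\exp(H(p)+pa+\bar pb)=e^a+e^b$. The cases involving a zero matrix are immediate.

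(b) By Proposition~\ref{prop:h}(iv), $\ln\Theta_\mu(A)$ is $L_A$-Lipschitz in $\mu$ for the Wasserstein $1$-distance, which metrizes the weak topology. So the map is continuous. Its domain is compact and $\bX$ is Hausdorff, so it remains to separate distinct measures.

For $x>0$, let $B_x=\left(\begin{smallmatrix}1&1\\ e^{-x}&1\end{smallmatrix}\right)$ and $k=e^{-\alpha x}$. The entry of $K_{B_x}^\alpha$ at the pair of positions $(1,1),(2,2)$ is $k$. At all other pairs it is at least $1$. Choose unit vectors $v_{11},v_{22}$ in the plane with inner product $k$, and let $v_{12}=v_{21}=v$ be their unit bisector. The Gram matrix of the four vectors shows that $y_s=\langle v,v_s\rangle$ defines an element of $\cY_\alpha(B_x)$, and $y_s^2\ge(1+k)/2$ for all $s$. Thus $h_\alpha(B_x,\nu)\le\ln\frac2{1+k}$ for every $\nu$.

On the other hand, every $y\in\cY_\alpha(B_x)$ satisfies $4y_{11}y_{22}\le(y_{11}+y_{22})^2\le2+2k$. So equality holds for all $\alpha$ when $\nu$ is uniform on the diagonal. Hence
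\[
\ln\Theta_\mu(B_x)=\int_0^1g(\alpha x)\,d\mu(\alpha),\qquad g(z)=\ln\frac2{1+e^{-z}}.
\]
We have $g'(z)=\frac12-\frac12\tanh\frac z2$, and all odd Taylor coefficients of $\tanh$ are nonzero. Expanding at $x=0$, we see that the values $\Theta_\mu(B_x)$ determine all even moments of $\mu$. These determine $\mu$, because polynomials in $\alpha^2$ are dense in $C[0,1]$.

(c) Let $c$ be the largest number with $c\one\in\cY_\alpha(A)$. The right side of \eqref{eq:sdp} equals $c^{-2}$, and $h_\alpha(A,\nu)\le-2\ln c$ for all $\nu$. The set $\cY_\alpha(A)$ is disjoint from the open convex set $\{y:y_s>c\text{ for all }s\}$. A separating hyperplane gives a probability vector $\nu$ with $\nu^\top y\le c$ on $\cY_\alpha(A)$. By \eqref{eq:optimal}, $h_\alpha(A,\nu)=-2\ln c$ for this $\nu$.
\end{proof}

\subsection{Comparison with the rank and the fractional cover number}\label{sec:comparison}

We use a submatrix of de Wolf's unique disjointness matrix~\cite{dW03}. Exponential lower bounds on the nonnegative rank of that matrix and of its shifts are known; see~\cite{BP13}. Here we show that an explicit spectral point certifies a bound of this kind.

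For $d\ge2$, put
\[
V=\ZZ_4^d,\qquad M=4^d,\qquad r=(3d+1)^2,\qquad\lambda=2^{-d/3}.
\]
For $x,y\in V$, let $\kappa(x,y)$ be the number of coordinates $i$ with $x_i-y_i=2$. For $\varepsilon\ge0$, define the symmetric $V\times V$ matrix
\[
U_\varepsilon(x,y)=(1-\kappa(x,y))^2+\varepsilon.
\]
Sums of functions of one coordinate of $x$ form a space of dimension $3d+1$. Each column of $U_\varepsilon$ lies in the span of the products of two such sums. Hence $\rank(U_\varepsilon)\le r$. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:walk}
There is a symmetric stochastic $V\times V$ matrix $W$, supported on the pairs with $\kappa(x,y)=1$, such that $\Sigma=W+\lambda\id_M$ satisfies $\Sigma\succeq\J/M$.
\end{lemma}

\begin{proposition}\label{prop:separation}
Let $d\ge2$ and $0<\varepsilon\le2^{-d/6}$. Then $F(U_\varepsilon)=1$ and $\rank(U_\varepsilon)\le(3d+1)^2$, while $\vartheta_1(U_\varepsilon)\ge2^{d/3-1}$.
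\end{proposition}

\begin{proof}
The matrix is positive, so $F(U_\varepsilon)=1$. Let $(\tau,Z)$ be feasible in \eqref{eq:sdp} with $\alpha=1$. Let $Z'$ be the principal submatrix of $Z$ on the positions $(x,x)$, $x\in V$. Then $Z'\succeq\J$ and $Z'_{xx}\le\tau$. If $\kappa(x,y)=1$, then $Z'_{xy}\le\tau\varepsilon^2\le\tau\lambda$. Hence
\[
M\le\langle\Sigma,\J\rangle\le\langle\Sigma,Z'\rangle\le2\tau\lambda M.\qedhere
\]
\end{proof}

\section{Finite sets of spectral points}\label{sec:finite}

Proposition~\ref{prop:separation} shows that $\anr$ is not the maximum of the rank and $F$. In this section, we show that adding finitely many points does not help, either for $\anr$ or for $\anq$.

\begin{theorem}\label{thm:finite}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item There is an integer $N$ such that for every finite nonempty $\bY\subseteq\bX$, some positive $N\times N$ matrix $A$ satisfies $\max_{\phi\in\bY}\phi(A)<\anr(A)^{7/8}$.
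\item For every finite nonempty $\bY\subseteq\bX$ and every $C\ge1$, some $0/1$ matrix $A$ satisfies $\min_{\phi\in\bY}\phi(A)>\anq(A)^C$.
\end{enumerate}
\end{theorem}

We keep the notation of Section~\ref{sec:comparison}, and let $P_\eta=\J+\eta\id_M$. The next two propositions show that the behavior of $U_\varepsilon\otimes P_\eta$ depends on which of the two parameters tends to zero first. The first one uses a standard way to absorb a small signed perturbation into the all-ones matrix; see~\cite{Hru20} for related arguments.

\begin{proposition}\label{prop:eta}
For every $\varepsilon>0$ and all sufficiently small $\eta>0$, we have $\nr(U_\varepsilon\otimes P_\eta)\le3Mr$.
\end{proposition}

\begin{proof}
We have
\begin{equation}\label{eq:split}
U_\varepsilon\otimes P_\eta=U_0\otimes\J+E,\qquad\text{where }E=\varepsilon\,\J\otimes\J+\eta\,U_\varepsilon\otimes\id_M.
\end{equation}
The first term has nonnegative rank at most $M$. Write $U_\varepsilon\otimes\id_M=\sum_{k=1}^qa_kb_k^\top$ with real vectors and $q\le Mr$, and put $\delta=\sqrt{q\eta/\varepsilon}$. Then
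\[
E=\frac{\varepsilon}{2q}\sum_{k=1}^q\Big[(\one+\delta a_k)(\one+\delta b_k)^\top+(\one-\delta a_k)(\one-\delta b_k)^\top\Big].
\]
For small $\eta$ all these vectors are nonnegative, so $\nr(E)\le2Mr$.
\end{proof}

\begin{proposition}\label{prop:eps}
For every $0<\eta\le1$, we have $\liminf_{\varepsilon\to0^+}\anr(U_\varepsilon\otimes P_\eta)\ge M/\lambda=M^{7/6}$.
\end{proposition}

\begin{proof}
Write $U_\varepsilon^{\otimes n}\otimes P_\eta^{\otimes n}=\sum_{k=1}^qE_k$ with $E_k$ nonnegative of rank one and $q$ minimal. Then $q\le M^{2n}$. Divide each $E_k$ into blocks $E_k^{xy}$ of size $M^n\times M^n$, indexed by $x,y\in V^n$. With $\|\cdot\|$ the operator norm, let
\[
V_k=\{x\in V^n:\|E_k^{xx}\|\ge\eta^nM^{-2n}\}.
\]

We first bound $\sum_k|V_k|$ from below. For fixed $x$, the matrix $\sum_kE_k^{xx}=(1+\varepsilon)^nP_\eta^{\otimes n}$ has smallest singular value at least $\eta^n$. The terms with $x\notin V_k$ have total norm less than $\eta^n$. So the remaining terms sum to an invertible matrix, and there are at least $M^n$ of them. Thus
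\begin{equation}\label{eq:count}
\sum_{k=1}^q|V_k|\ge M^{2n}.
\end{equation}

Next we bound each $|V_k|$ from above. Let $x,y\in V_k$. The matrix $E_k$ has rank one, and $0\le E_k^{xy}\le U_\varepsilon^{\otimes n}(x,y)P_\eta^{\otimes n}$ entrywise. Since $U_\varepsilon$ is symmetric and $\|P_\eta\|\le M+1$,
\[
\eta^{2n}M^{-4n}\le\|E_k^{xx}\|\,\|E_k^{yy}\|=\|E_k^{xy}\|\,\|E_k^{yx}\|\le U_\varepsilon^{\otimes n}(x,y)^2(M+1)^{2n}.
\]
So $U_\varepsilon^{\otimes n}(x,y)\ge c^n$, where $c=\eta/(M^2(M+1))$ does not depend on $\varepsilon$.

Fix $\beta>0$, and let $\Sigma$ be as in Lemma~\ref{lem:walk}. Its entries are nonnegative, and for every $x\in V$,
\[
\sum_{y\in V}\Sigma(x,y)\,U_\varepsilon(x,y)^\beta=\varepsilon^\beta+\lambda(1+\varepsilon)^\beta=:\sigma.
\]
Since $\Sigma^{\otimes n}\succeq\J/M^n$, we get
\[
\frac{|V_k|^2}{M^n}\le\sum_{x,y\in V_k}\Sigma^{\otimes n}(x,y)
\le c^{-\beta n}\sum_{x\in V_k}\sum_{y\in V^n}\Sigma^{\otimes n}(x,y)\,U_\varepsilon^{\otimes n}(x,y)^\beta
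=|V_k|\,(c^{-\beta}\sigma)^n.
\]
Together with \eqref{eq:count}, this gives $q\ge(Mc^\beta/\sigma)^n$. Hence $\anr(U_\varepsilon\otimes P_\eta)\ge Mc^\beta/\sigma$. Let $\varepsilon\to0$, and then $\beta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
(a) Fix $d$ so large that $6Mr<(M^{7/6}/2)^{7/8}$, and let $N=M^2$. This is possible because $\frac76\cdot\frac78>1$ and $r=O(\log^2M)$.

For $\phi\in\bY$, let $b_\phi=\limsup_{\eta\to0^+}\phi(P_\eta)$, which lies in $[1,M]$. By multiplicativity and Proposition~\ref{prop:eta}, we have $\phi(U_\varepsilon)\,b_\phi\le3Mr$ for every $\varepsilon>0$. Since $\bY$ is finite, there is one $\eta\in(0,1]$ with $\phi(P_\eta)\le2b_\phi$ for all $\phi\in\bY$. For this $\eta$,
\[
\phi(U_\varepsilon\otimes P_\eta)\le6Mr\qquad\text{for all }\phi\in\bY\text{ and all }\varepsilon>0.
\]
By Proposition~\ref{prop:eps}, we can choose $\varepsilon>0$ such that $A=U_\varepsilon\otimes P_\eta$ has $\anr(A)\ge M^{7/6}/2$.

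(b) We adapt Alon's use of ranks over different prime fields~\cite{Alo98}. Choose an integer $L$ such that $[L,2L]$ contains more than $|\bY|$ primes and $2^{n/2}>L^{4LC}$, where $n=L^2-1$. For a prime $p\in[L,2L]$, let $A_p$ be the $0/1$ matrix indexed by $\{0,1\}^n$ whose entry at $(x,y)$ is $1$ exactly when $p$ divides the Hamming distance $\Delta(x,y)$.

Modulo $p$ we have $A_p(x,y)=1-\Delta(x,y)^{p-1}$. So the columns of $A_p$ are polynomials in $x$ of degree less than $p$, and its rank over $\mathbb F_p$ is at most $(n+1)^{p-1}\le L^{4L}$. An induced matching of $A_p^{\otimes k}$ is an identity submatrix. Hence $\anq(A_p)\le L^{4L}$.

For distinct primes $p,q\in[L,2L]$ we have $pq>n$. So the rows and columns $(x,x)$ of $A_p\otimes A_q$ form an identity matrix, and $\phi(A_p)\phi(A_q)\ge2^n$ for every $\phi\in\bX$. Thus each $\phi$ has $\phi(A_p)<2^{n/2}$ for at most one of these primes. For some $p$, therefore, $\min_{\phi\in\bY}\phi(A_p)\ge2^{n/2}>\anq(A_p)^C$.
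\end{proof}

\begin{remark}\textbf{The interpolation cannot be made symmetric.}
In Proposition~\ref{prop:interpolation} with $\bY=\bX$, one cannot also require $\chi\ge\psi^{1-t}$. Suppose that $\chi\in\bX$ satisfies
\[
\max(\rank,\vartheta_1)^{1/2}\le\chi\le(\rank\cdot\,\vartheta_1)^{1/2}.
\]
Take $\varepsilon=2^{-d/6}$. Proposition~\ref{prop:separation} gives $\chi(U_\varepsilon\otimes P_\eta)\ge(2^{d/3-1}M)^{1/2}$ for all $\eta>0$. In \eqref{eq:split}, the first term has rank at most $r$ and $\vartheta_1\le M$. The second has rank at most $Mr+1$, and $Z=\J$ in \eqref{eq:sdp} shows that $\vartheta_1(E)\le2$ for small $\eta$. Since $A+B\leqslant_+A\oplus B$, we get $\chi(U_\varepsilon\otimes P_\eta)\le3(Mr)^{1/2}$. This is a contradiction for large $d$.
\end{remark}

\appendix
\section{Proof of technical lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:support}]
We claim that
\begin{equation}\label{eq:m}
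m_\alpha(A,w)=\max_{G\in\cG_\alpha(A)}w^\top Gw=\inf_{Z\succeq ww^\top}\langle|Z|,K_A^\alpha\rangle.
\end{equation}
In the first equality, the direction $\le$ is clear. Conversely, let $G\in\cG_\alpha(A)$ with $w^\top Gw>0$, and put $z=Gw/\sqrt{w^\top Gw}$. Then $zz^\top\preceq G$ by the Cauchy--Schwarz inequality. Conjugating by a diagonal sign matrix shows that $|z|\in\cY_\alpha(A)$. Since $w\ge0$, we have $(w^\top|z|)^2\ge(w^\top z)^2=w^\top Gw$.

For the second equality, let $G$ range over the compact convex set of all symmetric matrices with $|G|\le K_A^\alpha$. The quantity $\inf_{Z\succeq ww^\top}\langle Z,G\rangle$ equals $w^\top Gw$ if $G\succeq0$, and $-\infty$ otherwise. On the other hand, $\max_G\langle Z,G\rangle=\langle|Z|,K_A^\alpha\rangle$. The minimax theorem, which needs only one of the two convex sets to be compact, gives \eqref{eq:m}.

The elements of $\cG_\alpha(A\oplus B)$ are the direct sums of elements of $\cG_\alpha(A)$ and $\cG_\alpha(B)$. So the maximum in \eqref{eq:m} gives the first assertion of the lemma. If $Z\succeq ww^\top$ and $Z'\succeq w'w'^\top$, then $Z\otimes Z'\succeq(w\otimes w')(w\otimes w')^\top$ and
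\[
\langle|Z\otimes Z'|,K_{A\otimes B}^\alpha\rangle=\langle|Z|,K_A^\alpha\rangle\,\langle|Z'|,K_B^\alpha\rangle.
\]
So the infimum in \eqref{eq:m} gives the second.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:walk}]
Let $W$ be the transition matrix of the following random walk on $\ZZ_4^d$. Choose a uniformly random coordinate and add $2$ to it. To each other coordinate, independently add $0$, $1$ or $-1$, with probabilities $\frac12,\frac14,\frac14$. The matrix $W$ is symmetric and is supported on the pairs with $\kappa(x,y)=1$.

The characters of $\ZZ_4^d$ diagonalize $W$. The eigenvalue at $\xi\in\ZZ_4^d$ is
\[
\frac1d\sum_{i=1}^d(-1)^{\xi_i}\prod_{j\ne i}\rho(\xi_j),\qquad\text{where }\rho(0)=1,\ \rho(\pm1)=\tfrac12,\ \rho(2)=0.
\]
If $\xi_j=2$ for some $j$, then only the term $i=j$ can be nonzero, and it is nonnegative. Otherwise, let $k$ be the number of odd coordinates of $\xi$, and put $z=k-d/3$. The eigenvalue is then
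\[
\frac{(d-k)2^{-k}-k\,2^{-(k-1)}}{d}=-\lambda\,\frac{3z\,2^{-z}}{d}\ge-\lambda,
\]
because $z\,2^{-z}\le1/(e\ln2)<2/3$ and $d\ge2$. Thus $\Sigma\succeq0$. Finally, $\one$ is an eigenvector of $\Sigma$ with eigenvalue $1+\lambda$, and $\J/M$ is the orthogonal projection onto its span. Hence $\Sigma\succeq\J/M$.
\end{proof}

\end{document}
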